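# Anchor-Robust Project Scheduling with Adaptive Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project of $n$ non-preemptive jobs is considered under precedence and resource constraints. Jobs may exceed their positive nominal processing times, and the starting times of a set $H$ of anchored jobs must be fixed in advance. The criterion is the worst-case makespan. Earlier work also fixes in advance how resources pass from job to job. Here resources are allocated during execution, and policies are compared with the 2-stage optimum, whose second stage knows all processing times.

On $m$ identical machines with at most $\Gamma<m$ late jobs, a Graham-type bound is shown to hold. For every $\theta>0$, a policy achieves makespan $(1+\theta)p(J)/(m-\Gamma)+O(1+1/\theta)L(H)$, where $p(J)$ is the nominal work and $L(H)$ is the optimum without resources. No bound linear in $p(J)$ and $L(H)$ holds if $\Gamma\ge m$.

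Under budgeted uncertainty with any budget and $K$ resources, a policy within $O((K+\log n)\log n)$ of the 2-stage optimum is computed in polynomial time. The ratio is $O(K\log n)$ if no job needs more than half of a resource. The anchored set can also be optimized, if the non-anchored weight may exceed its target by a fixed factor $1+\varepsilon$.

Finally, for fixed $m\ge2$ and fixed budget $\Gamma$, worst-case losses with respect to the 2-stage optimum are determined. If $\Gamma<m$, policies lose $\Theta(1)$ and fixed sequencing loses $\Theta(n)$. If $\Gamma\ge m$, both lose $\Theta(\log n)$.

## 1 Introduction

A project manager who promises a starting date to a subcontractor needs two things on that date: the preceding work must be finished, and a crew must be free. The Anchor-Robust Project Scheduling Problem of Bendotti et al. (2023) deals with the first requirement. A set of *anchored* jobs keeps its starting times in every realization, while the other jobs move to absorb disruptions. That paper names resource constraints as a perspective. The difficulty they add is that a job which moves takes its resource demand along, possibly to a time when an unrelated anchored job is due. This work determines how much this interference costs.

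A set $J$ of $n$ jobs is given, together with an acyclic precedence graph $G$ with source $s$ and sink $t$. Job $i$ has a nominal processing time $p_i>0$ and runs without interruption for $p_i+\delta_i$ time units. The realization $\delta$ lies in a nonempty compact set $\Delta\subseteq\mathbb R_+^J$, and job $i$ is *late* if $\delta_i>0$. The set $\Delta$ is *budgeted* (Bertsimas and Sim 2004) if

$$\Delta=\Big\{(\hat\delta_iu_i)_{i\in J} : u\in\{0,1\}^J,\ \sum_i u_i\le\Gamma\Big\}$$

for some $\hat\delta\in\mathbb R_+^J$ and $\Gamma\in\{1,\dots,n\}$. There are $K$ renewable resources, each of capacity 1, and job $i$ uses $q_{ik}\in[0,1]$ of resource $k$ while it runs. The case of $m$ *identical machines* is $K=1$ and $q_{i1}=1/m$.

Given $H\subseteq J$, starting times $(x_i)_{i\in H}$ are chosen first. For every $\delta\in\Delta$ they must extend to a feasible schedule of makespan at most $M$, and $M$ is to be minimized. This is the guaranteed second-stage makespan, by which Bendotti et al. (2023, Section 5.3) define the price of anchor-robustness. With resources, the extension can be understood in three ways.

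- In the **2-stage model**, with optimum $M^{\rm 2S}(H)$, any feasible schedule may be chosen with full knowledge of $\delta$.
- In the **policy model**, with optimum $M^{\rm pol}(H)$, jobs are started by a deterministic rule that knows only the past. In particular, changing $\delta_i$ does not move any job that starts no later than $i$.
- In the **fixed sequencing model**, with optimum $M^{\rm seq}(H)$, arcs are added to $G$ beforehand so that every antichain respects the capacities. All schedules must respect these arcs.

Under fixed sequencing, non-anchored jobs can simply start as early as possible. Hence $M^{\rm 2S}(H)\le M^{\rm pol}(H)\le M^{\rm seq}(H)$. Without resources the three values coincide. They equal a longest path length $L(H)$, which is computable in polynomial time under budgeted uncertainty (Bendotti et al. 2023).

The closest earlier work is that of Pass-Lanneau et al. (2020), who give integer programs and heuristics for anchored solutions under fixed sequencing. The same model without anchored jobs is treated by Bruni et al. (2017) and Bold and Goerigk (2021). Cohen et al. (2021) compare static and adaptive allocation for independent, non-anchored jobs on parallel machines. Derrien et al. (2014) study fixed starting times that leave enough capacity for the delay of one job.

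Without anchored jobs, list scheduling on identical machines finishes within the total work divided by $m$ plus the longest path (Graham 1966). With one resource and arbitrary demands, $O(\log n)$-approximations are known for deterministic processing times (Augustine et al. 2009, Demirci et al. 2018). We know of no approximation guarantee for an anchor-robust problem with resources. List scheduling does not provide one directly, because the times at which it makes jobs wait depend on the realization.

The contributions are as follows.

1. We give a block model, valid for every uncertainty set. At the cost of a factor 12 in makespan, a resource-free anchored solution can be cut into blocks that never pass a delay to one another (Theorem 1).

2. On identical machines with at most $\Gamma<m$ late jobs, we prove that for every $\theta>0$,
$$M^{\rm pol}(H)\le(1+\theta)\frac{p(J)}{m-\Gamma}+\Big(36+\frac{48}{\theta}\Big)L(H)$$
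(Theorem 3). This is a constant-factor approximation when $\Gamma\le m/2$. The condition $\Gamma<m$ is necessary (Proposition 1).

3. Under budgeted uncertainty we give polynomial algorithms for every budget and all demands (Theorem 4). Their ratios to the 2-stage optimum range from $O(K)$ for demands at most $1/(8\Gamma)$ to $O((K+\log n)\log n)$ in general. They can also choose $H$, with a fixed factor $1+\varepsilon$ on the non-anchored weight.

4. For a fixed number $m\ge2$ of identical machines and a fixed budget, we determine the worst-case ratios $M^{\rm pol}/M^{\rm 2S}$ and $M^{\rm seq}/M^{\rm 2S}$ up to constant factors (Theorem 5). Both change order exactly at $\Gamma=m$.

Section 2 presents the block model, and Section 3 exhibits hard instances. Section 4 contains the algorithms. Section 5 compares the three models.

## 2 A Block Model for Anchored Solutions

Write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. Let $L^\Delta_{ij}$ be the maximum over $\delta\in\Delta$ of the longest $i$–$j$ path length, where arcs leaving a job $k$ have length $p_k+\delta_k$ and arcs leaving $s$ have length 0. The value $L(H)$ is the least $x_t$ such that $x_s=0$ and

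$$x_j-x_i\ge L^\Delta_{ij}\qquad\text{for all } i\prec j \text{ in } H\cup\{s,t\}. \tag{1}$$

Every 2-stage solution of makespan $M$ satisfies (1) with $x_t=M$.

The *demand* of job $i$ is $\rho_i=\max_k q_{ik}$, and one resource attaining this maximum is called its *main resource*. The *load* at a given time is the total demand of the running jobs. A load of at most 1 respects all capacities. The *area* of a job is its demand times its duration. Grouping jobs by main resource gives the second of the bounds

$$L(H)\le M^{\rm 2S}(H),\qquad \sum_{i\in J}\rho_ip_i\le K\,M^{\rm 2S}(H). \tag{2}$$

Throughout, $\ell=\lceil\log_2n\rceil+1$. We write $p(S)=\sum_{i\in S}p_i$, and similarly for other vectors.

### 2.1 Window Systems

A *window system of horizon $T$* for $H$ consists of numbers $0\le r_i<d_i\le T$, for $i\in J$, such that:

- **(W1)** if $i\prec j$, then $r_i\le r_j$ and $d_i\le d_j$;
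- **(W2)** if $i\prec j$ and $j\in H$, then $d_i\le r_j$;
- **(W3)** in every realization, every chain of jobs with first job $i$ and last job $j$ has total duration at most $d_j-r_i$.

**Lemma 1.** *Let $x$ satisfy (1) with $x_s=0$, and let*

$$r_i=\max\{x_h: h\in H\cup\{s\},\ h\preceq i\},\qquad d_i=\min\{x_j: j\in H\cup\{t\},\ i\prec j\}.$$

*This is a window system of horizon $x_t$. Moreover $r_j=x_j$ for $j\in H$, and $x_j-r_i\ge L^\Delta_{ij}$ whenever $i\in J$, $j\in H\cup\{t\}$ and $i\prec j$. Every schedule that agrees with $x$ on $H$ and has makespan at most $x_t$ runs each job $i$ within $[r_i,d_i]$.*

*Proof.* Let $r_i=x_h$ with $h\preceq i$. For $j\in H\cup\{t\}$ with $i\prec j$, we have $x_j-r_i\ge L^\Delta_{hj}\ge L^\Delta_{ij}$. A chain from $i$ to $i'$ is contained in an $i$–$j$ path whenever $i'\prec j$. This gives (W3), and hence $d_i-r_i\ge p_i>0$. The remaining statements follow from the definitions. ∎

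### 2.2 Decomposition into Blocks

The *depth* of a nonempty open interval $I\subseteq(0,T)$ is the least $k\ge1$ such that $I$ contains a multiple of $\nu=T/2^k$. By minimality, $I$ contains no even multiple of $\nu$. It therefore contains exactly one multiple $\mu$ of $\nu$, and

$$I\subseteq(\mu-\nu,\ \mu+\nu). \tag{3}$$

We call $\mu$ the *pivot* and $\nu$ the *rank* of $I$. Attaching jobs to dyadic intervals is a familiar device in precedence scheduling (see, e.g., Levey and Rothvoss 2016). The refinement below, in the style of a Whitney decomposition, avoids a logarithmic loss along paths.

Given a partition of $J$ into *blocks*, the *block graph* has an arc from $B$ to $B'\neq B$ if some job of $B$ precedes some job of $B'$.

**Theorem 1.** *Given a window system of horizon $T$ for $H$, one can compute in polynomial time a partition of $J$ into nonempty blocks $B$, with widths $w_B>0$, such that:*

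*(a) the windows of the jobs of $B$ lie in one interval of length $w_B$, and no job of $B\cap H$ has a predecessor in $B$;*

*(b) the block graph is acyclic, and each of its paths has total width at most $12T$;*

*(c) $\sum_B w_B\le4\ell T$.*

*Proof.* Let $\mu_i$ and $\nu_i$ be the pivot and rank of $(r_i,d_i)$. Let $\sigma_i$ be the least number of the form $T/2^k$ that is at least $\max\{\mu_i-r_i,\ d_i-\mu_i\}$. By (3), $\sigma_i\le\nu_i$. Call $i$ a *left* job if $\mu_i-r_i\ge d_i-\mu_i$, and a *right* job otherwise. A block consists of all jobs with the same $\mu$, the same $\sigma$ and the same side. Its width is $2\sigma$.

(a) The windows of a block lie in $[\mu-\sigma,\mu+\sigma]$. They all contain $\mu$ in their interior, so the second statement follows from (W2).

(b) Give a left block the slot $[12\mu-4\sigma,\ 12\mu-2\sigma]$, and a right block the slot $[12\mu+2\sigma,\ 12\mu+4\sigma]$. The slot has length $w_B$. It lies in $[0,12T]$ because $\sigma\le\min\{\mu,T-\mu\}$. It suffices to show that if $i\prec j$ lie in different blocks, then the slot of $i$ ends no later than the slot of $j$ begins.

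First, $\mu_i\le\mu_j$. Otherwise (W1) gives $r_i\le r_j<\mu_j<\mu_i<d_i\le d_j$. Both windows then contain both pivots, so they have the same depth, and this contradicts the uniqueness of the pivot.

Suppose $\mu_i=\mu_j=\mu$. By (W1), $\mu-r_i\ge\mu-r_j$ and $d_i-\mu\le d_j-\mu$. If $j$ is left, then $i$ is left and $\sigma_i\ge\sigma_j$. As the blocks differ, $\sigma_i\ge2\sigma_j$, and the slots are in order. Likewise, if $i$ is right, then $j$ is right and $\sigma_j\ge2\sigma_i$. In the remaining case $i$ is left and $j$ is right, and the slots are again in order.

Suppose now $D=\mu_j-\mu_i>0$. Assume $\nu_j\le\nu_i$, the other case being symmetric. Then $D$ is a multiple of $\nu_j$, so $\sigma_j\le\nu_j\le D$. The slot of $j$ thus begins at or after $12\mu_j-4D=12\mu_i+8D$. If $i$ is left, we are done. If $i$ is right, then (W1) and (3) give

$$d_i-\mu_i\le d_j-\mu_i\le D+\nu_j .$$

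The least number of the form $T/2^k$ that exceeds $D$ is at most $2D$. It is a multiple of $\nu_j$, so it is at least $D+\nu_j$. Hence $\sigma_i\le2D$, and the slot of $i$ ends by $12\mu_i+8D$.

(c) The pivot of a block is a multiple of its $\sigma$. For a given $\sigma$ there are thus at most $2T/\sigma$ blocks, of total width at most $4T$. The values $\sigma=T/2^k$ with $1\le k\le\ell-1$ contribute at most $4(\ell-1)T$. There are at most $n$ other blocks, each of width at most $T/n$. ∎

By (a) and (W3), in every realization,

$$\text{every chain contained in } B \text{ has total duration at most } w_B. \tag{4}$$

Without resources, each block can therefore be executed inside its own slot, with its anchored jobs at the beginning.

## 3 Hard Instances on Identical Machines

In this section $\Delta$ is budgeted and there are $m$ identical machines.

### 3.1 Fixed Sequencing and the Threshold $\Gamma=m$

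**Proposition 1.** *Consider $n$ independent jobs with $p_i=1/n$ and $\hat\delta_i=1$, and let $H=J$, so that $p(J)=1$ and $L(H)\le2$. Then:*

*(a) $M^{\rm seq}(H)\ge n/m$;*

*(b) if $\Gamma<m$, then $M^{\rm pol}(H)\le2$;*

*(c) if $\Gamma\ge m$, then $M^{\rm 2S}(H)\ge n/m$.*

*Proof.* (a) Antichains of the augmented order have size at most $m$. By Dilworth's theorem, some chain has at least $n/m$ jobs. Each of them is anchored and may be late, so each needs more than one unit of time.

(b) Start job $i$ at time $(i-1)/n$. At any time at most one job is within its nominal duration, and at most $\Gamma$ others are running.

(c) The intervals $[x_i,x_i+p_i+1)$ lie in $[0,M]$. Suppose that $m+1$ of them share a point. Make the first $m$ of these jobs late. They are all running when the last one starts, which is infeasible. Hence $n\le mM$. ∎

### 3.2 A Logarithmic Lower Bound for Policies

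**Theorem 2.** *For all $\Gamma\ge m\ge2$, there are instances with arbitrarily large $n$ such that*

$$M^{\rm pol}(H)\ge\frac{\log_2n-2}{28\,\Gamma}\;M^{\rm 2S}(H).$$

*Proof.* Let $R$ be a large integer, $c=\lceil\Gamma/(m-1)\rceil$ and $\eta=2^{-R}/(2cR)$. The project consists of $R$ parallel chains, numbered $k=0,\dots,R-1$. Chain $k$ alternates $2^k+1$ anchored jobs, with $\hat\delta_i=0$, and $2^k$ *uncertain* non-anchored jobs, with $\hat\delta_i=2^{-k}$. All nominal processing times equal $\eta$. Note that $n\le2^{R+2}$.

*The 2-stage model.* Start the $l$-th anchored job of chain $k$ at time $2cl2^{-k}+2k\eta$, for $l=0,\dots,2^k$. The intervals of length $2\eta$ that begin at these times are pairwise disjoint. Machine 1 can therefore run each anchored job, followed at once by its uncertain successor if that job is not late.

Distribute the late jobs over the other machines, at most $c$ per machine. On each machine insert them by nondecreasing duration. Consider a late job of chain $k$, of duration $e=2^{-k}+\eta$. The interval between its two anchored neighbours has length $2c2^{-k}-\eta\ge(2c-1)e$. The jobs already inserted leave at most $c$ gaps in this interval, of total length at least $ce$. So the job fits, and

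$$M^{\rm 2S}(H)\le2c+1\le7\Gamma/m.$$

*The policy model.* Fix a policy of makespan $M$. The *window* of an uncertain job is the half-open interval from the start of its anchored predecessor to the start of its anchored successor. We prove the following claim by induction on $j=0,\dots,m$.

> Suppose that, in some realization with exactly $m-j$ late jobs, all these jobs run throughout an interval $I=[a,b)$. Then the uncertain jobs whose window is contained in $I$ have total $\hat\delta$ at most $4j|I|$.

If $j=0$, no anchored job can start in $I$, so $I$ contains no window.

Let $j\ge1$, and let $V$ be the set of uncertain jobs whose window is contained in $I$. In the given realization, a job $v\in V$ starts at some time $y_v>a$, so it is not one of the late jobs. Make it late as well, which the budget allows. This moves neither $v$ nor the other late jobs. Hence the interval $I_v=[y_v,y_v+\hat\delta_v)$ lies in the window of $v$, and $m-j+1$ late jobs run throughout it. The claim for $j-1$ thus applies to $I_v$.

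As in Vitali's covering argument, scan the intervals $I_v$ by nonincreasing length, and select each one that is disjoint from those already selected. Assign every $u\in V$ to a selected $v$ such that $I_u$ meets $I_v$ and $\hat\delta_u\le\hat\delta_v$.

Consider the jobs assigned to $v$. Those whose window is contained in $I_v$ contribute at most $4(j-1)|I_v|$. The others have a window that meets $I_v$ without being contained in it. There are at most two such jobs per chain, so they contribute at most $2\hat\delta_v(1+\frac12+\cdots)=4|I_v|$. The selected intervals are disjoint subsets of $I$, and summing over them proves the claim.

For $j=m$ and $I=[0,M)$, the claim gives $R\le4mM$. The theorem follows. ∎

## 4 Algorithms

A job is *waiting* if its predecessors have completed and it has not started. The following observation is due to Graham (1966).

**Lemma 2.** *Let a set of jobs be executed from time 0 in accordance with its precedence constraints, and let $j$ be a job whose predecessors all complete. There is a chain ending in $j$ such that, as long as $j$ has not completed, some job of the chain is running or waiting.*

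*Proof.* Starting from $j$, repeatedly move to a predecessor that completes last. ∎

### 4.1 A Graham-Type Bound for $\Gamma<m$

The algorithm books capacity for each block in the form of *shifts*, and schedules the shifts deterministically. During execution, it decides which job is run in which shift.

**Theorem 3.** *Consider $m$ identical machines, and assume that every $\delta\in\Delta$ has at most $\Gamma<m$ late jobs. Let $\theta>0$ be fixed. From a window system of horizon $T$ for $H$, one can compute in polynomial time a policy that anchors $H$ and has makespan at most*

$$(1+\theta)\frac{p(J)}{m-\Gamma}+\Big(36+\frac{48}{\theta}\Big)T .$$

*By Lemma 1, one can take $T=L(H)$.*

*Proof.* Apply Theorem 1. A shift has a *length*, during which it books one machine, followed by a *tail*, during which it books nothing. For a block $B$, write $w=w_B$, $B'=B\setminus H$ and $P=p(B')$. Create the following shifts.

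- Each $j\in B\cap H$ gets a shift of length $p_j$ and tail $w-p_j$.
- If $0<P<2w/\theta$, then $B'$ is *light*. It gets one shift of length $P$ and tail $2w$.
- If $P\ge2w/\theta$, then $B'$ is *heavy*. It gets $k=\lfloor\theta P/(2w)\rfloor$ shifts, each of length $P/k+2w$ and with no tail.

Since $P\le|B|w$, there are $O(n)$ shifts. Let the shifts of $B\cap H$ precede those of $B'$. For each arc of the block graph, let all shifts of the first block precede all shifts of the second. A shift may begin once the tails of its predecessors have ended.

*Scheduling the shifts.* Their total length is at most $(1+\theta)p(J)$, because $2kw\le\theta P$. For a heavy set, $k\ge\theta P/(4w)$, so $P/k\le4w/\theta$. A block therefore contributes at most $(3+4/\theta)w$ to a chain of shifts, tails included. By Theorem 1(b), every chain of shifts lasts at most $(36+48/\theta)T$.

List-schedule the shifts on $m-\Gamma$ machines. Whenever a shift is waiting, all these machines are booked. By Lemma 2, all tails end within the stated bound.

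*Executing the jobs.* We show that the jobs of each of the three kinds complete by the time their shifts and tails have ended. It follows that all precedence constraints and the makespan bound hold.

An anchored job starts at the beginning of its shift, which does not depend on $\delta$. By (4), it completes by the end of the tail.

A shift of a heavy set $B'$ is *open* during its first $P/k+w$ time units. Whenever an open shift holds no job and a job $i\in B'$ is waiting, the shift starts $i$ and holds it for $p_i$ time units. If $i$ is late, it continues afterwards without being held. By (4), every started job completes by the end of its shift.

Suppose that some job of $B'$ is never started, and apply Lemma 2 within $B'$ to a minimal such job. The jobs of the resulting chain run for less than $w$ in total. At all other times one of them is waiting, so every open shift holds a job. Each shift thus holds jobs for more than $P/k$ time units. This is impossible, since the total nominal work is $P$.

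A light set $B'$ is processed on a *line*, from the beginning of its shift. The line starts a waiting job whenever it is free, and it keeps operating after the shift if necessary. It holds the first late job until that job completes, and every other job for its nominal time. The line is busy for at most $P+w$ time units. By Lemma 2 and (4), it is idle for at most $w$ time units before $B'$ completes. Thus $B'$ completes by the end of the tail.

*Counting machines.* Fix a realization and a time. A running job that is anchored or lies in a heavy set is charged to its shift during its nominal time, and to itself afterwards. A light set without late jobs runs one job at a time and finishes exactly with its shift, to which it is charged. A light set with $\gamma\ge1$ late jobs runs at most one job on the line and at most $\gamma-1$ jobs off it. These are charged to its $\gamma$ late jobs.

At most $m-\Gamma$ shifts and at most $\Gamma$ late jobs are charged, each at most once. So at most $m$ jobs are running. ∎

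For $\Gamma\le m/2$, taking $\theta=5$ and using (2) gives a makespan of at most $58\,M^{\rm 2S}(H)$. If $\Gamma/m\to0$ and $mL(H)/p(J)\to0$, a suitable $\theta$ makes the ratio tend to 1.

**Remark.** The bound carries over to a deadline on the baseline schedule only. Suppose that, without resources, $H$ is anchored for a baseline of makespan $M_0$. Let $J_1$ be the set of jobs that precede some job of $H$. The subproject $J_1$ has a window system of horizon $M_0$, so Theorem 3 applies to it. Next give the independent jobs of $H\setminus J_1$ fixed starting times, by list scheduling their nominal times on $m-\Gamma$ machines. When they have completed, list-schedule the remaining jobs. The makespan under nominal processing times is at most $(1+\theta)p(J)/(m-\Gamma)+(38+48/\theta)M_0$.

### 4.2 Several Resources and Small Demands

**Proposition 2.** *Assume that every $\delta\in\Delta$ has at most $\Gamma$ late jobs, where $\Gamma\ge1$, and that all demands are at most $\bar\rho=1/(8\Gamma)$. From a window system of horizon $T$ for $H$, one can compute in polynomial time a policy that anchors $H$ and has makespan at most $48\sum_i\rho_ip_i+60T$.*

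*Proof.* We follow the previous proof, with shifts that now have a demand. An anchored job is treated as before, and its shift has the demand of the job. For a block $B$, let $A=\sum_{i\in B'}\rho_ip_i$.

If $A\ge\bar\rho w$, create $k=\lceil A/(\bar\rho w)\rceil$ shifts of demand $2\bar\rho$ and length $3w$. Their total area is at most $12A$. Each shift is open for $2w$ time units. While open, it starts any waiting job that fits beside the jobs it holds, and it holds each job for its nominal time. When a job is waiting, every open shift holds a demand above $\bar\rho$. If a job were never started, Lemma 2 would give a held area above $k\bar\rho w\ge A$. So all jobs start, and they complete within their shifts.

If $A<\bar\rho w$, give each $i\in B'$ a shift of demand $\rho_i$ and length $p_i$, ordered like the jobs. After these, add one shift of length 0, demand 0 and tail $3w$. Jobs start with their shifts until a job of $B'$ is seen to be late. From that moment, wait $w$ time units, so that all started jobs complete. Then run the remaining jobs greedily within a spare capacity of $2\bar\rho$. By Lemma 2 this takes at most $A/\bar\rho+w\le2w$. Thus $B'$ completes by the end of the tail.

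Schedule the shifts greedily within capacity $1/2$. Their demands are at most $1/4$, so more than $1/4$ is booked whenever a shift waits. Each block contributes at most $5w$ to a chain of shifts. Lemma 2 and Theorem 1(b) give the bound. Finally, the load is at most $1/2$ for the shifts, plus $\Gamma\bar\rho$ for late jobs, plus $2\Gamma\bar\rho$ of spare capacity. The sum is less than 1. ∎

### 4.3 Arbitrary Budgets and Demands

In Sections 4.3 and 4.4 the set $\Delta$ is budgeted. By Proposition 1(c), the bounds (2) are no longer sufficient. We add two more.

The first uses the threshold

$$\lambda_i=\Gamma\rho_i\hat\delta_i/4 .$$

It shows that the deviations of all jobs with a window shorter than $\lambda_i$ can be paid for in full.

**Lemma 3.** *Consider a 2-stage solution of makespan $M$, with the windows of Lemma 1, and let $S=\{i: d_i-r_i<\lambda_i\}$. Then $\sum_{i\in S}\rho_i\hat\delta_i\le2K\ell M$.*

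*Proof.* Jobs with $d_i-r_i\le M/n$ have $\hat\delta_i\le M/n$, so together they contribute at most $M$. Every other job of $S$ has $\sigma/2<d_i-r_i\le\sigma$ for some $\sigma=M/2^k$ with $0\le k\le\ell-2$. Group these jobs by $\sigma$, by main resource and by $\lfloor r_i/\sigma\rfloor$.

In every realization, the jobs of one group run within a fixed interval of length $2\sigma$. Each of them has $\rho_i\hat\delta_i=4\lambda_i/\Gamma>2\sigma/\Gamma$. If the group had $\Gamma$ jobs or more, making $\Gamma$ of them late would overload their main resource. So all its jobs can be late together, and the group contributes at most $2\sigma$.

There are at most $KM/\sigma$ groups for each $\sigma$. The total is at most $2K(\ell-1)M+M$. ∎

The second bound concerns anchored jobs. Call job $i$ *small* if $(\Gamma+1)\rho_i\le1$, and *large* otherwise. For a small job let $\alpha_i=1-\Gamma\rho_i$, so that $\alpha_i\ge1/(\Gamma+1)\ge\rho_i$. *Class $k$* consists of the small jobs with $2^{-k-1}<\alpha_i\le2^{-k}$, where $0\le k\le\ell$. The large jobs form one more class.

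A job is *pooled* if it is small and $p_i<\alpha_i(p_i+\hat\delta_i)$. Let

$$\kappa_i=\begin{cases}\rho_ip_i/\alpha_i&\text{if $i$ is pooled,}\\ \rho_i(p_i+\hat\delta_i)&\text{otherwise.}\end{cases}$$

For a small job, $\kappa_i$ is the smaller of the two expressions.

**Lemma 4.** *If $H$ is anchored in a 2-stage solution of makespan $M$, then $\kappa(H)\le12K\ell M$.*

*Proof.* There are at most $\ell+2\le3\ell$ classes. It suffices to prove $\kappa(Q)\le4M$ for a nonempty set $Q$ of anchored jobs with the same class and the same main resource. Let $\rho_{\min}$ be the least demand in $Q$.

Job $i\in Q$ is *nominal* on $[x_i,x_i+p_i)$ and *alive* on $[x_i,x_i+p_i+\hat\delta_i)\subseteq[0,M]$. A time is *crowded* if at least $\Gamma$ jobs of $Q$ are alive but not nominal. Making such jobs late shows two facts. At a crowded time, the nominal jobs have total demand at most $1-\Gamma\rho_{\min}$. At any other time, the alive jobs have total demand at most 1.

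Let $Q_1$ be the set of jobs $i\in Q$ that are nominal at some uncrowded time $\tau_i$. Consider the jobs of $Q_1$ that are alive at a time $\tau$. Those with $\tau_i\le\tau$ are all alive at the largest of their times $\tau_i$, so their total demand is at most 1. Those with $\tau_i>\tau$ are nominal at $\tau$, so their total demand is also at most 1. Integrating over $\tau$ gives

$$\kappa(Q_1)\le\sum_{i\in Q_1}\rho_i(p_i+\hat\delta_i)\le2M.$$

The jobs of $Q_2=Q\setminus Q_1$ are nominal only at crowded times. For the class of large jobs, $1-\Gamma\rho_{\min}<\rho_{\min}$, so $Q_2$ is empty. For any other class, $\sum_{i\in Q_2}\rho_ip_i\le(1-\Gamma\rho_{\min})M$, and $1-\Gamma\rho_{\min}\le2\alpha_i$ for all $i\in Q$. Hence $\kappa(Q_2)\le2M$. ∎

Conversely, these quantities suffice to build a policy. We use the *decreasing rule* for independent jobs with demands at most $c$. It starts them in order of nonincreasing demand, each as soon as it fits within capacity $c$. While the next job $i$ is held back, the load exceeds $c-\rho_i$ and is at least $\rho_i$, so it is at least $c/2$. If $A$ is the total area, all jobs have therefore started by time $2A/c$. The rule does not need to know the durations.

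Call an instance *narrow* if all demands are at most $1/2$, or if the resources are identical machines.

**Proposition 3.** *Consider a window system of horizon $T$ for $H$, and a set $S$ containing all jobs with $d_i-r_i<\lambda_i$. One can compute in polynomial time a policy that anchors $H$ and has makespan at most*

$$4\kappa(H)+2\sum_{i\in J}\rho_ip_i+2\sum_{i\in S}\rho_i\hat\delta_i+4C\ell T,$$

*where $C=13$ for narrow instances and $C=\ell+13$ in general.*

*Proof.* Take the blocks of Theorem 1 in a topological order. Each block $B$, of width $w$, receives three consecutive periods of fixed length, during which it has all resources to itself. Recall that the jobs of $B\cap H$ have no predecessor in $B$, and that $p_i+\hat\delta_i\le w$ for all $i\in B$.

*First period: anchored jobs that are not pooled.* Fix their starting times by the decreasing rule, with capacity 1 and durations $p_i+\hat\delta_i$. They complete within twice their total $\kappa$, plus $w$.

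*Second period: pooled anchored jobs.* Treat the classes $k=0,1,\dots$ in turn, so that demands increase from one class to the next. Let $\rho^*$ be the largest demand among the jobs to be scheduled from the current class, and let $c=1-\Gamma\rho^*\ge\rho^*$. Fix their starting times by the decreasing rule, with capacity $c$ and nominal durations. Begin the next class when these nominal durations have ended.

Jobs that run beyond their nominal time come from the current or an earlier class. They add at most $\Gamma\rho^*$ to the load, which thus stays at most 1. A pooled job of class $k$ has $\alpha_i\le2c$ and $p_i<\alpha_iw\le2^{-k}w$. So class $k$ takes at most four times its total $\kappa$, plus $2^{-k}w$. After the last class, wait $w$ time units for the late jobs. The first two periods together take at most $4\kappa(B\cap H)+4w$.

*Third period: the jobs of $B\setminus H$.* A job $i\in B\setminus S$ has $\lambda_i\le w$, that is, $\rho_i\hat\delta_i\le4w/\Gamma$. In every realization, the area of $B\setminus H$ is therefore at most

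$$A=\sum_{i\in B}\rho_ip_i+\sum_{i\in B\cap S}\rho_i\hat\delta_i+4w. \tag{5}$$

In a narrow instance, start any waiting job that keeps the load at most 1. The load exceeds $1/2$ whenever a job waits. By Lemma 2 and (4), a period of length $2A+w$ suffices.

In general we use a divide-and-conquer grouping, as in the deterministic algorithms of Augustine et al. (2009) and Demirci et al. (2018). Let $e_i=p_i+\hat\delta_i$ if $\hat\delta_i>w/\Gamma$, and $e_i=p_i$ otherwise. By (4), a chain in $B$ has fewer than $\Gamma$ jobs of the first kind. They can all be late together, so the chain has $e$-length at most $w$.

The earliest schedule of $B\setminus H$ with durations $e$ and no resources thus gives each job an open interval in $(0,w)$. Group the jobs by the pivot of this interval, taken with respect to the horizon $w$. Each group is an antichain, and pivots increase along precedence constraints. Run the groups one after another, by increasing pivot, each with the decreasing rule and capacity 1.

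A group takes at most twice its area plus its longest duration. By (3), there are at most $2^{k-1}$ groups of depth $k$, and their jobs have $e_i\le2w/2^k$. Each depth $k<\ell$ therefore contributes at most $w$ to the sum of the largest $e_i$ of the groups. There are at most $n$ deeper groups, and they contribute at most $w$ together. Actual durations exceed $e$ by at most $\Gamma\cdot w/\Gamma=w$ in total. A period of length $2A+(\ell+1)w$ suffices.

Summing over the blocks and applying Theorem 1(c) completes the proof. ∎

### 4.4 Choosing the Windows and the Anchored Set

Let $a\in\mathbb R_+^J$ be anchoring weights, and let $U\ge0$ be a target for the non-anchored weight. Define

$$M^*=\min\{M^{\rm 2S}(H): a(J\setminus H)\le U\}.$$

A prescribed anchored set is the special case where $a$ is its indicator vector and $U=0$.

**Theorem 4.** *Let $\Delta$ be budgeted and $0<\varepsilon\le1$. One can compute in polynomial time a set $H$ with $a(J\setminus H)\le(1+\varepsilon)U$, and a policy that anchors $H$, whose makespan is at most $M^*$ times:*

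*(a) $O\big(m/(m-\Gamma)+1/\varepsilon\big)$ on $m>\Gamma$ identical machines;*

*(b) $O(K+1/\varepsilon)$ if all demands are at most $1/(8\Gamma)$;*

*(c) $O(\varepsilon^{-1}K\log n)$ for narrow instances;*

*(d) $O\big(\varepsilon^{-1}(K+\log n)\log n\big)$ in general.*

*Proof.* Consider the following linear program, with variables $z\in\mathbb R_+^{J\cup\{t\}}$ and $h,g\in[0,1]^J$, and with the constant $h_t=1$.

$$
\begin{aligned}
\min\quad & z_t\\
\text{s.t.}\quad & z_j-z_i\ge L^\Delta_{ij}\,h_j && i\in J,\ j\in J\cup\{t\},\ i\prec j && (6)\\
& z_j-z_i\ge\lambda_i\,(h_j-g_i) && i\in J,\ j\in J\cup\{t\},\ i\prec j && (7)\\
& \textstyle\sum_{i\in J}\rho_i\hat\delta_i\,g_i\le2K\ell\,z_t && && (8)\\
& \textstyle\sum_{i\in J}\kappa_i\,h_i\le12K\ell\,z_t && && (9)\\
& \textstyle\sum_{i\in J}a_i(1-h_i)\le U. && && (10)
\end{aligned}
$$

Constraints (6) are a weakening of the dominance-based constraints of Bendotti et al. (2021). The threshold rounding below follows Skutella (1998).

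We first show that the optimum is at most $M^*$. Take a 2-stage solution of makespan $M$ whose anchored set $H^*$ meets the target, with the windows of Lemma 1. Set $z_i=r_i$ and $z_t=M$. Let $h$ be the indicator vector of $H^*$, and $g$ that of the set $S$ of Lemma 3.

Constraints (6) follow from Lemma 1 and (W1). The right-hand side of (7) is positive only if $j\in H^*\cup\{t\}$ and $i\notin S$. In that case $z_j-z_i\ge d_i-r_i\ge\lambda_i$. Constraints (8) and (9) are Lemmas 3 and 4, and (10) holds by assumption.

Now let $(z,h,g)$ be optimal, and let $\beta=\varepsilon/(1+\varepsilon)$. Define

$$H=\{j\in J:h_j\ge\beta\},\qquad S=\{i\in J:g_i>\beta/2\}.$$

Since $1-h_j>1/(1+\varepsilon)$ for $j\notin H$, constraint (10) gives $a(J\setminus H)\le(1+\varepsilon)U$. Constraints (8) and (9) give

$$\sum_{i\in S}\rho_i\hat\delta_i\le\frac{4K\ell M^*}{\beta},\qquad \kappa(H)\le\frac{12K\ell M^*}{\beta}.$$

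Set $r_i=2z_i/\beta$ for $i\in J\cup\{t\}$, and $d_i=\min\{r_j: j\in H\cup\{t\},\ i\prec j\}$ for $i\in J$. By (6), $r$ is monotone along $\prec$, and $r_j-r_i\ge L^\Delta_{ij}$ whenever $i\prec j$ and $j\in H\cup\{t\}$. As in Lemma 1, this is a window system for $H$. Its horizon is $T=r_t\le4M^*/\varepsilon$. By (7), every $i\notin S$ has $d_i-r_i\ge\lambda_i$.

Recall from (2) that $\sum_i\rho_ip_i\le KM^*$. Statement (a) now follows from Theorem 3 with $\theta=1$, statement (b) from Proposition 2, and statements (c) and (d) from Proposition 3. ∎

## 5 The Prices of Non-Anticipativity and of Fixed Sequencing

On identical machines, advance knowledge of the realization is never worth more than a logarithmic factor, whatever the uncertainty set.

**Proposition 4.** *On identical machines, $M^{\rm pol}(H)\le12\ell\,M^{\rm 2S}(H)$ for every $\Delta$ and every $H$.*

*Proof.* Take a 2-stage solution of makespan $M$, and apply Lemma 1 and Theorem 1. In every realization, this solution runs a block $B$ within a fixed interval of length $w_B$. The total work of $B$ is therefore at most $mw_B$.

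Process the blocks in a topological order, giving each a period of length $3w_B$. In the first third, start the jobs of $B\cap H$ at their original offsets within that interval. This is feasible in every realization. Then list-schedule $B\setminus H$, which takes at most $2w_B$ by Lemma 2 and (4). Theorem 1(c) gives the result. ∎

**Theorem 5.** *Fix $m\ge2$ and $\Gamma\ge1$. Consider all instances with at most $n$ jobs, $m$ identical machines and budgeted uncertainty with budget $\Gamma$, and all anchored sets. As $n\to\infty$, the worst-case ratios are as follows.*

| | $M^{\rm pol}/M^{\rm 2S}$ | $M^{\rm seq}/M^{\rm 2S}$ |
|---|---|---|
| $\Gamma<m$ | $\Theta(1)$ | $\Theta(n)$ |
| $\Gamma\ge m$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Proof.* Let $\Gamma<m$. The first entry follows from Theorem 3 and (2). For the second, the lower bound is Proposition 1(a) and (b). For the upper bound, run all jobs in sequence and allow $p_i+\hat\delta_i\le M^{\rm 2S}(H)$ time units for each.

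Let $\Gamma\ge m$. Since $M^{\rm pol}\le M^{\rm seq}$, Theorem 2 gives both lower bounds, and it remains to bound $M^{\rm seq}$ from above. Take a 2-stage solution of makespan $M$, its blocks, and the set $S$ of Lemma 3. All jobs are large, so $p_i+\hat\delta_i=m\kappa_i$.

Fix a linear extension of $\prec$ that lists the blocks in a topological order, with the anchored jobs first in each block. Allow $m\kappa_i$ time units for each anchored job $i$. Allow $mA$ time units for the rest of each block, with $A$ as in (5). By Lemmas 3 and 4, inequality (2) and Theorem 1(c), the total is at most

$$m\,(12\ell+1+2\ell+16\ell)\,M\le31\,m\ell M. \qquad ∎$$

When $\Gamma<m$, a policy can keep $\Gamma$ machines as a reserve shared by all jobs. Fixed sequencing cannot express such a reserve, and it may lose a linear factor as a result. When $\Gamma\ge m$, late jobs can occupy every machine, and no policy can always avoid a logarithmic loss. In particular, as a guarantee against the 2-stage optimum, the factor $\log n$ in Theorem 4(c) is best possible even with unlimited computing time.

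## 6 Conclusion

Resource constraints were added to anchor-robust project scheduling without fixing the resource allocation in advance. On identical machines with a budget of at most $m/2$, the worst-case makespan is determined up to a constant by two separate quantities: the average machine load and the resource-free anchored makespan. For all budgets and demands, policies within $O((K+\log n)\log n)$ of the 2-stage optimum can be computed in polynomial time. The upper bounds rest on the block model, which does not depend on the uncertainty set or on the resources.

The constants have not been optimized, so the bounds are informative mainly when deviations are large compared with nominal times. Three questions remain open. The first is whether the factor $1+\varepsilon$ on the non-anchored weight can be removed. The second is whether the additional logarithm is needed when demands exceed one half. The third is whether $M^{\rm pol}$ itself has a constant-factor approximation on identical machines when $\Gamma\ge m$, which Theorem 2 does not exclude.
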